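\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,enumerate}
\usepackage[hidelinks]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{cor}[thm]{Corollary}

\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\ch}{char}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\pp}{\mathfrak{p}}
\newcommand{\bmat}[1]{\begin{bmatrix}#1\end{bmatrix}}

\begin{document}
\title{Exact Conditions for Quadratic Invariance\\ over Rings and Fields}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Quadratic invariance (QI) is the standard test for whether a constraint on a decentralized controller is preserved by feedback. For $m\times n$ plants over a commutative ring, Lessard and Lall proved that QI of a module of controllers is equivalent to a division-free form of feedback invariance, provided that $2$ is a unit and every residue field has at least $d+1$ elements, where $d=\min(m,n)$. We find the exact hypotheses. For $d\ge3$, division-free invariance implies QI for all plants and modules if and only if every residue field has at least $(d+3)/2$ elements. For the feedback map itself, over a field and with $d\ge2$, the exact bound is $d+2$ in place of the earlier $2d+1$. Under these bounds, adding one cubic condition to QI characterizes invariance with no assumption on $2$. These results follow from a classification of the individual plants for which each implication holds for all modules. The classification covers every commutative ring in the division-free case, and every semilocal ring in the case of the feedback map.
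\end{abstract}

\section{Introduction}

Information constraints can make even small optimal control problems hard~\cite{witsenhausen}. Rotkowitz and Lall~\cite{rotkowitz} identified a condition, \emph{quadratic invariance}, under which a subspace constraint survives the change of variables that makes the closed loop affine. Its relation to convexity was examined further in~\cite{convexity}. Both works are analytic. Lessard and Lall~\cite{ll} developed an algebraic version in which plants and controllers are matrices over a commutative ring. Their theorems assume that $2$ is invertible and that the residue fields are large compared with the matrices. In this paper we replace these assumptions by necessary and sufficient ones.

A related literature concerns sets that are closed under inversion. Over $\R$ or $\C$, a space of matrices containing the identity is closed under inversion exactly when it is closed under squaring, that is, when it is a Jordan algebra. See~\cite{jensen,bes} for symmetric matrices and~\cite{dv} for general complex matrices. Inverse-closed additive subgroups of fields and division rings were studied by Goldstein, Guralnick, Small and Zelmanov~\cite{ggsz} and by Mattarei~\cite{mattarei}, using an identity of Hua~\cite{hua}. In all of these settings invertible elements are plentiful. For matrices over a finite field they may be scarce, and this scarcity determines our thresholds. To our knowledge, the bounds of~\cite{ll} have not previously been improved.

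We borrow several ideas. The Cayley--Hamilton expansion, polarization and interpolation come from~\cite{ll}. Recovering products from repeated inversion is Hua's idea, as used in~\cite{ggsz,mattarei}. Using cubes along with squares when $2$ is not invertible is familiar from the theory of quadratic Jordan algebras~\cite{mccrimmon}. Our contributions are a reduction from an arbitrary ring to one-generator algebras over its residue fields, a spectral argument in those algebras that reaches the exact thresholds, and matching counterexamples.

After recalling the earlier theorems below, we explain the origin of the thresholds in Section~\ref{sec:matrix} and fix terminology in Section~\ref{sec:prelim}. The main results are stated in Section~\ref{sec:main} and applied in Sections~\ref{sec:rationals} and~\ref{sec:examples}. Section~\ref{sec:proofs} contains the proofs and Section~\ref{sec:summary} a summary.

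\subsection{Quadratic invariance}

Throughout, $R$ is a commutative ring with $1\ne0$, the plant is a matrix $G\in R^{m\times n}$, and the admissible controllers form an $R$-module $S\subseteq R^{n\times m}$. We put $d=\min(m,n)$. Let $M$ be the set of $K\in R^{n\times m}$ for which $I-GK$ is invertible. The feedback map and its division-free form are
\[
h(K)=-K(I-GK)^{-1}\quad(K\in M),\qquad a(K)=K\adj(I-GK)\quad(K\in R^{n\times m}).
\]
The closed loop of a four-block plant is $P_{11}-P_{12}h(K)P_{21}$. When $h$ preserves the constraint, one may therefore use $h(K)$ as the design variable.

\begin{defn}[Invariance conditions]
We consider the following properties of $S$ with respect to $G$.
\begin{itemize}
\item[\textup{(Q)}] $KGK\in S$ for all $K\in S$. This is quadratic invariance.
\item[\textup{(C)}] $KGK\in S$ and $KGKGK\in S$ for all $K\in S$.
\item[\textup{(A)}] $a(K)\in S$ for all $K\in S$.
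\item[\textup{(H)}] $h(S\cap M)=S\cap M$.
\end{itemize}
\end{defn}

The results that we improve are the following.

\begin{thm}[{see~\cite[Theorems 6 and 7]{ll}}]\label{thm:old}
If $2$ is a unit of $R$, then \textup{(Q)}$\implies$\textup{(A)}. If every residue field of $R$ has at least $d+1$ elements, then \textup{(A)}$\implies$\textup{(Q)}. If $R$ is a field with at least $2d+1$ elements and $\ch R\ne2$, then \textup{(Q)}$\iff$\textup{(H)}.
\end{thm}

\section{The matrix case}\label{sec:matrix}

Two diagonal examples show how far the bounds in Theorem~\ref{thm:old} could possibly be lowered. Let $\F$ be a finite field with $q\ge3$ elements, and take $G=I$.

First let $D_1$ be the diagonal matrix of size $q-1$ that lists each nonzero element of $\F$ once, and let $S=\F D_1$. For $r\ne0$ the matrix $I-rD_1$ is singular. Hence $S\cap M=\{0\}$ and (H) holds. But $D_1$ has two distinct nonzero eigenvalues, so $D_1^2\notin S$ and (Q) fails.

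Next let $D_2=\diag(D_1,D_1)$, of size $2q-2$, and let $S=\F D_2$. For $r\ne0$ the kernel of $I-rD_2$ has dimension two, so the adjugate is zero. Hence (A) holds, and (Q) again fails.

So (H) cannot imply (Q) in general unless $d\le q-2$, and (A) cannot unless $d\le2q-3$. We will show that these bounds are also sufficient. The proof in~\cite{ll} interpolates along the line of controllers $rK$, and needs a number of usable scalars $r$ that grows with $d$. We instead apply the feedback map again to linear combinations of its own values. Two usable nonzero scalars are then enough. In the extreme cases only one may exist, and we use it to construct other controllers that have two.

\section{Algebraic preliminaries}\label{sec:prelim}

We refer to~\cite{am} for commutative algebra. The symbol $\pp$ always denotes a maximal ideal of $R$, with localization $R_\pp$ and residue field $R/\pp$. A bar denotes reduction modulo $\pp$. We write
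\[
q_\pp=|R/\pp|\in\{2,3,\dots,\infty\},\qquad \rho_\pp=\rank\bar G .
\]
A ring is \emph{semilocal} if it has finitely many maximal ideals. Fields, local rings and finite rings are examples. An $R$-module $W$ is zero if $W_\pp=0$ for all $\pp$. If $W$ is finitely generated, Nakayama's lemma says that given elements generate $W_\pp$ if and only if they span $W/\pp W$.

Put $K^{[j]}=K(GK)^{j-1}$ for $j\ge1$. These are the powers of $K$ for the associative product $(K,L)\mapsto KGL$. Their $R$-span $A_K$ is commutative under this product, and is generated by $K^{[1]},\dots,K^{[m]}$ by the Cayley--Hamilton theorem. As formal power series in $s$,
\begin{equation}\label{eq:series}
K\adj(I-sGK)=\det(I-sGK)\sum_{j\ge1}s^{j-1}K^{[j]} .
\end{equation}
The left side has degree less than $m$. Writing $\det(I-sGK)=\sum_i c_is^i$, with $c_0=1$, we obtain
\begin{equation}\label{eq:finite}
a(rK)=\sum_{j=1}^m r^jL_j\quad(r\in R),\qquad\text{where } L_j=\sum_{i=1}^j c_{j-i}K^{[i]} .
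\end{equation}
The map $h$ is an involution of $M$, and $h(K)$ is a unit multiple of $a(K)$. Therefore
\begin{equation}\label{eq:H}
\text{(H)}\iff a(K)\in S\text{ for all }K\in S\cap M .
\end{equation}

\begin{prop}\label{prop:powers}
Condition \textup{(C)} holds if and only if $A_K\subseteq S$ for all $K\in S$. Consequently \textup{(C)}$\implies$\textup{(A)}$\implies$\textup{(H)} over every commutative ring.
\end{prop}

For some plants, cubes carry no more information than squares. These plants are the exceptional cases in characteristic two.

\begin{defn}[Thin plants]
The plant $G$ is \emph{thin at $\pp$} if $K^{[3]}\in R_\pp K+R_\pp K^{[2]}$ for all $K\in R_\pp^{n\times m}$.
\end{defn}

\begin{prop}\label{prop:thin}
If $d\le2$, or if all $2\times2$ minors of $G$ vanish in $R_\pp$, then $G$ is thin at $\pp$. The converse holds if $\rho_\pp\ge1$ or if $R$ is an integral domain.
\end{prop}

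Both propositions are proved in Section~\ref{sec:proofs}. When $\rho_\pp=0$ and $R$ has zero divisors, we do not reduce thinness to a test on minors, and we use the definition directly.

\section{Invariance for rings and fields}\label{sec:main}

Our first result gives the optimal hypotheses for the ring statements of Theorem~\ref{thm:old}.

\begin{thm}[Sharp QI for rings]\label{thm:rings}
Fix a commutative ring $R$ and dimensions $m,n$.
\begin{enumerate}
\item \textup{(Q)}$\implies$\textup{(A)} holds for all $G$ and $S$ if and only if $d\le2$ or $2$ is a unit of $R$.
\item \textup{(A)}$\implies$\textup{(Q)} holds for all $G$ and $S$ if and only if $d\le2$ or every residue field of $R$ has at least $(d+3)/2$ elements. In that case \textup{(A)}$\iff$\textup{(C)}.
\end{enumerate}
\end{thm}

The first part is a modest extension of~\cite{ll}, where a $3\times3$ counterexample over $\Z$ is given. The second part roughly halves the bound on the residue fields, and it characterizes (A) with no assumption on $2$. It was noted in~\cite{ll} that the condition $K_1GK_2\in S$ for all $K_1,K_2\in S$ implies (A) over any ring. That condition is not necessary, as the symmetric matrices with $G=I$ show.

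Theorem~\ref{thm:rings} is a consequence of a finer result, which decides each implication for each plant.

\begin{thm}[QI for a given plant]\label{thm:plant}
Let $R$ be any commutative ring and fix $G\in R^{m\times n}$.
\begin{enumerate}
\item \textup{(Q)}$\implies$\textup{(A)} holds for all $S$ if and only if $G$ is thin at every $\pp$ containing $2$. In that case \textup{(Q)}$\iff$\textup{(C)}.
\item \textup{(A)}$\implies$\textup{(Q)} holds for all $S$ if and only if every $\pp$ satisfies
\begin{equation}\label{eq:criterion}
\begin{cases}
\rho_\pp\le2q_\pp-3 & \text{if }q_\pp\ge4,\\
\rho_\pp\le2\ \text{ or }\ d\le3 & \text{if }q_\pp=3,\\
G\text{ is thin at }\pp & \text{if }q_\pp=2.
\end{cases}
\end{equation}
In that case \textup{(A)}$\iff$\textup{(C)}.
\end{enumerate}
\end{thm}

At a residue field with four or more elements, the criterion~\eqref{eq:criterion} involves only the rank of the reduced plant, however large the matrices are. We next give the corresponding result for $h$.

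\begin{thm}[QI for semilocal rings]\label{thm:semilocal}
Let $R$ be semilocal and fix $G\in R^{m\times n}$.
\begin{enumerate}
\item \textup{(Q)}$\implies$\textup{(H)} holds for all $S$ if and only if $G$ is thin at every $\pp$ containing $2$.
\item Suppose $d\ge2$. Then \textup{(H)}$\implies$\textup{(Q)} holds for all $S$ if and only if $\rho_\pp\le q_\pp-2$ for every $\pp$, and $G$ is thin at every $\pp$ with $q_\pp=2$. In that case \textup{(H)}$\iff$\textup{(C)}.
\end{enumerate}
\end{thm}

When $d=1$ we have $A_K=RK$, so all four conditions always hold. The second part does need some assumption on $R$. Over $\R[x]$, take $G=\diag(x,0)$ and $S=\R[x]\,I$. Then $S\cap M=\{0\}$, so (H) holds, but (Q) fails although all residue fields are infinite.

For a field, Theorem~\ref{thm:semilocal} and Proposition~\ref{prop:thin} give the following.

\begin{cor}[Sharp QI for fields]\label{cor:fields}
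Let $\F$ be a field and fix $G\in\F^{m\times n}$.
\begin{enumerate}
\item \textup{(Q)}$\implies$\textup{(H)} holds for all subspaces $S$ if and only if $\ch\F\ne2$, or $d\le2$, or $\rank G\le1$.
\item \textup{(H)}$\implies$\textup{(Q)} holds for all subspaces $S$ if and only if $d=1$ or $|\F|\ge\rank G+2$. In that case \textup{(H)}$\iff$\textup{(C)}.
\end{enumerate}
\end{cor}

In particular, for $d\ge2$ the bound $2d+1$ of Theorem~\ref{thm:old} can be replaced by $d+2$, and every smaller field admits a counterexample.

\section{Invariance for rationals}\label{sec:rationals}

Let $\F(z)_{\mathrm p}$ be the ring of proper rational functions over a field $\F$. It is local, its maximal ideal consists of the strictly proper functions, and reduction is evaluation at infinity. The analogue of a strictly proper plant over a general ring is a plant whose entries lie in every maximal ideal. For such plants we need no bound that depends on the dimensions.

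\begin{cor}[QI for strictly proper plants]\label{cor:radical}
Suppose the entries of $G$ lie in every maximal ideal of $R$. If no residue field has exactly two elements, then $h(S)=S$ if and only if \textup{(C)} holds. If $2$ is a unit, then $h(S)=S$ if and only if \textup{(Q)} holds.
\end{cor}

\begin{proof}
For every $K$ and $\pp$ we have $\det(I-GK)\equiv1\pmod\pp$. Thus $M=R^{n\times m}$, and (A) is equivalent to $h(S)=S$ by~\eqref{eq:H}. Apply Theorem~\ref{thm:plant} with $\rho_\pp=0$ for all $\pp$.
\end{proof}

Theorem~\ref{thm:semilocal} also covers plants over $\F(z)_{\mathrm p}$ with direct feedthrough. If $\ch\F\ne2$ and $d\ge2$, then (Q) and (H) are equivalent for all modules exactly when $\rank G(\infty)\le|\F|-2$.

\section{Examples}\label{sec:examples}

For rings containing $\R$, the hypotheses of Theorem~\ref{thm:old} on $2$ and on the residue fields hold automatically. The improvements concern rings with finite residue fields, or in which $2$ is not a unit.

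\subsection{Systems over finite alphabets}

Consider a strictly proper plant over $\F(z)_{\mathrm p}$, where $|\F|=q$. For $q=3$, Theorem~\ref{thm:old} shows that QI is equivalent to $h(S)=S$ when $d\le2$. Corollary~\ref{cor:radical} gives the equivalence in all dimensions. For $q=4,8,16,\dots$ the correct test is (C), again in all dimensions. For $q=2$, the plant $G=z^{-1}I_3$ is not thin, and neither of QI and $h(S)=S$ implies the other.

\subsection{Rings of fractions}

Let $R=\Z[1/6]$. Here $2$ is a unit and the smallest residue field has five elements. Theorem~\ref{thm:old} gives (Q)$\iff$(A) for $d\le4$. Theorem~\ref{thm:rings} gives it for $d\le7$, and shows that it fails for some $G$ and $S$ whenever $d\ge8$. For a given plant, it holds for all $S$ exactly when the rank of $G$ modulo $p$ is at most $2p-3$ for every prime $p\ge5$.

\section{Proofs of main results}\label{sec:proofs}

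\begin{proof}[Proof of Proposition~\ref{prop:powers}]
Assume (C), fix $K\in S$, and write $xy$ for the product $xGy$ in $A_K$. Let $x,y\in S\cap A_K$. Expanding $(x+y)^2$ shows that $2xy\in S$. Applying this to the pairs $x^2,y$ and $x,y^2$ gives $2(x^2y+xy^2)\in S$. Expanding $(x+y)^3$ gives $3(x^2y+xy^2)\in S$. Hence $x^2y+xy^2\in S$.

We show that $K^{[j]}\in S$ by induction, the cases $j\le3$ being given. If $j=2i$, square $K^{[i]}$. If $j=2i+1$ with $i\ge2$, take $x=K$ and $y=K^{[i]}$ to get $K^{[i+2]}+K^{[j]}\in S$, and note that $i+2<j$. Thus $A_K\subseteq S$. The converse is immediate, and the remaining claims follow from~\eqref{eq:finite} and~\eqref{eq:H}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:thin}]
We work over $R_\pp$. If $d\le2$, apply the Cayley--Hamilton theorem to the smaller of $GK$ and $KG$. If the $2\times2$ minors of $G$ vanish, then so do those of $Y=GK$. Thus $Y_{ij}Y_{jk}=Y_{jj}Y_{ik}$, and summing over $j$ gives
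\begin{equation}\label{eq:rankone}
(GK)^2=\tr(GK)\,GK .
\end{equation}
In both cases $G$ is thin.

Now suppose that $d\ge3$, that $\rho_\pp\ge1$, and that some $2\times2$ minor is nonzero. Invertible row and column operations bring $G$ to the form $\diag(1,G')$ with $g=G'_{11}\ne0$. If $\rho_\pp\ge2$, we choose this form to be $\diag(1,1,G'')$. Selecting rows $1,2,3$ and columns $3,1,2$, in that order, gives
\begin{equation}\label{eq:X}
X=PGQ=\bmat{0&1&0\\ {*}&0&g\\ {*}&0&{*}},
\end{equation}
where $P$ has a right inverse and $Q$ has a left inverse. For $K=QP$ we have $K^{[j]}=QX^{j-1}P$. The $(1,3)$ entries of $I,X,X^2$ are $0,0,g$. So $K^{[3]}$ is not a combination of $K$ and $K^{[2]}$, and $G$ is not thin.

Finally, if $R$ is a domain and $G$ is thin at $\pp$, clearing denominators shows that $G$ is thin over the field of fractions. There, either $G=0$ or the previous case applies.
\end{proof}

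\subsection{Algebras with one generator}

Let $p\in R[t]$ be monic with $p(0)=0$, and put $B=R[t]/(p)$ and $B_0=tB$. Then $B=R\oplus B_0$ is a free $R$-module. We identify $f\in B$ with the operator of multiplication by $f$. This defines $\det f\in R$ and, by the Cayley--Hamilton theorem, $\adj f\in B$. Set
\[
\alpha(f)=f\adj(1-f)\qquad(f\in B_0).
\]

Suppose now that $R=\F$ is a field. The eigenvalues of $f$ are its values at the roots of $p$ in an algebraic closure. Let $\nu(f)$ be the number of nonzero eigenvalues, counted with algebraic multiplicity. For $\lambda\in\F$, let $e_\lambda(f)\in\F[f]$ be the spectral projection onto the generalized eigenspace of $\lambda$. If $f\in B_0$ and $\lambda\ne0$, then $e_\lambda(f)\in B_0$, as one sees by evaluating the nilpotent element $(f-\lambda)e_\lambda(f)$ at $t=0$. The next lemma is the main step of the paper.

\begin{lem}\label{lem:core}
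Let $\F$ be a field with $q$ elements, $3\le q\le\infty$, and let $T\subseteq B_0$ be a subspace containing $t$. Each of the following assumptions implies $T=B_0$.
\begin{enumerate}[(i)]
\item $\alpha(f)\in T$ for all $f\in T$ with $1-f$ invertible, and $\nu(t)\le q-2$.
\item $\alpha(f)\in T$ for all $f\in T$, and either $q\ge4$ and $\nu(t)\le2q-3$, or $q=3$ and $\nu(t)\le2$.
\end{enumerate}
\end{lem}

\begin{proof}
Put $w=1$ in case (i) and $w=2$ in case (ii), so that $\nu(t)<w(q-1)$. Let $V=\F\oplus T$, and note that $V\cap B_0=T$. In both cases $f(1-f)^{-1}\in T$ whenever $f\in T$ and $1-f$ is invertible. An element of $V$ that is invertible in $B$ has the form $c(1-f)$ with $c\ne0$ and $f\in T$. Its inverse is $c^{-1}\bigl(1+f(1-f)^{-1}\bigr)$, which lies in $V$. So $V$ is closed under inversion. Call $f$ \emph{full} if $\F[f]\subseteq V$. We must show that $t$ is full.

\smallskip\noindent\emph{Step 1: two scalars suffice.}
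Suppose $f\in V$, and suppose two distinct scalars $\lambda,\mu\in\F$ are not eigenvalues of $f$. Then $u=(f-\lambda)/(\mu-\lambda)$ lies in $V$, and $u$ and $1-u$ are invertible. If $u,\dots,u^j\in V$, then
\[
\bigl(u^j-u^{j+1}\bigr)^{-1}=(1-u)^{-1}+u^{-1}+\dots+u^{-j}\in V .
\]
(For $j=1$ this is a case of Hua's identity.) Inverting gives $u^{j+1}\in V$. Hence $f$ is full. This proves the lemma for infinite fields, and from now on $q$ is finite.

\smallskip\noindent\emph{Step 2: removing simple eigenvalues.}
Call a nonzero $\lambda\in\F$ \emph{heavy} for $f$ if it is an eigenvalue of $f$ of multiplicity at least $w$. Let $f\in T$. In case (i), put $f^\circ=f$. In case (ii), put
\[
f^\circ=f-\sum_\lambda\lambda\,e_\lambda(f),
\]
where $\lambda$ runs over the nonzero simple eigenvalues of $f$ in $\F$. For such a $\lambda$, the operator $1-f/\lambda$ has the form $\diag(0,Y)$ in a suitable basis, with a $1\times1$ zero block and $Y$ invertible. Its adjugate is $\diag(\det Y,0)$, so $\alpha(f/\lambda)=(\det Y)\,e_\lambda(f)$. Hence $e_\lambda(f)\in T$. Moreover $f^j=(f^\circ)^j+\sum_\lambda\lambda^je_\lambda(f)$ for $j\ge1$.

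In both cases, then, $f^\circ\in T$, $\nu(f^\circ)\le\nu(f)$, and $f$ is full if $f^\circ$ is. The nonzero eigenvalues of $f^\circ$ in $\F$ are exactly the heavy values of $f$, with unchanged multiplicities. Step~1 now gives
\begin{equation}\label{eq:full}
f\in T\text{ is full if it has at most }q-3\text{ heavy values, and in particular if }\nu(f)<w(q-2).
\end{equation}

\smallskip\noindent\emph{Step 3: the extreme case.}
Since $\nu(t)<w(q-1)$, the element $t$ has at most $q-2$ heavy values. By~\eqref{eq:full} we may assume that it has exactly $q-2$. Let $\Lambda$ be the set of these values, let $\lambda$ be the remaining nonzero element of $\F$, and put $x=t^\circ$. Then $x-\lambda$ is invertible, and it suffices to prove that $x$ is full.

Counted with multiplicity, at most $w-1\le1$ eigenvalues of $x$ lie outside $\Lambda\cup\{0\}$. A single such eigenvalue would belong to $\F$, because the trace does, and this is excluded by Step~2. So, writing $e_\beta=e_\beta(x)$, we have $e_0+\sum_{\mu\in\Lambda}e_\mu=1$. For $\mu\in\Lambda$ define
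\[
z_\mu=x(x-\mu)(x-\lambda)^{-1}=x+(\mu-\lambda)\,\frac x\lambda\Bigl(1-\frac x\lambda\Bigr)^{-1}\in T .
\]
Passing from $x$ to $z_\mu$ sends exactly the eigenvalues $0$ and $\mu$ to zero. Thus $\nu(z_\mu)\le\nu(x)-w<w(q-2)$, and $z_\mu$ is full by~\eqref{eq:full}. In particular,
\begin{equation}\label{eq:pairs}
e_0+e_\mu=e_0(z_\mu)\in V\qquad\text{for all }\mu\in\Lambda .
\end{equation}

\smallskip\noindent\emph{Step 4: conclusion for $q\ge4$.}
Here $\Lambda$ has at least two elements. We first show that $e_\mu\in T$ for each $\mu\in\Lambda$. If $q$ is even, the sum of the elements~\eqref{eq:pairs} is $(q-2)e_0+1-e_0=1-e_0$. So $e_0\in V$, and the claim follows. If $q$ is odd, then $q\ge5$. Choose $\mu'\in\Lambda\setminus\{\mu\}$. By~\eqref{eq:pairs}, the element $v=e_\mu-e_{\mu'}$ lies in $T$. Its only nonzero eigenvalues are $\pm1$, so it is full by~\eqref{eq:full}. Hence $e_\mu=(v+v^2)/2\in T$.

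Now take any distinct $\mu,\mu'\in\Lambda$, and put $y=x-\mu'e_{\mu'}\in T$. This changes the eigenvalue $\mu'$ to $0$ and leaves the others alone. So $\nu(y)\le\nu(x)-w$, and $y$ is full. Since $e_\mu(y)=e_\mu$, we get
\[
x^je_\mu=y^je_\mu(y)\in\F[y]\subseteq V\qquad(j\ge1).
\]
It follows that $xe_0=x-\sum_{\mu\in\Lambda} xe_\mu$ lies in $T$. It is nilpotent, hence full by~\eqref{eq:full}. Therefore $x^j=(xe_0)^j+\sum_{\mu\in\Lambda} x^je_\mu\in V$ for all $j\ge1$.

\smallskip\noindent\emph{Step 5: conclusion for $q=3$.}
Here $\Lambda=\{\mu\}$, and $\nu(t)\le w$ by assumption. So $x=t$ and $p=t^k(t-\mu)^w$ for some $k\ge1$. Let $J$ be the ideal of $B$ generated by $t^k(t-\mu)$. We claim that $J\subseteq T$. In case (i), $J=0$. In case (ii), $J$ is one-dimensional and is the kernel of $1-t/\mu$. Hence $\adj(1-t/\mu)$ is nonzero. It is annihilated by $1-t/\mu$, so it spans $J$ and equals $\alpha(t/\mu)$. This proves the claim.

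In $B/J\cong\F[t]/(t^k)\times\F$, the image of $z_\mu$ is $(tu,0)$ with $u$ a unit. Its positive powers span the kernel of the map $B/J\to\F^2$, $f\mapsto(f(0),f(\mu))$. The images of $1$ and $t$ span $\F^2$. As $z_\mu$ is full and $J\subseteq V$, we conclude that $V=B$.
\end{proof}

\subsection{Reduction to residue fields}

Fix $K\in R^{n\times m}$, and form $B$ over $R$ using $p(t)=t\det(tI-GK)$. By the Cayley--Hamilton theorem,
\[
\pi:B_0\to A_K,\qquad\pi\bigl(t\,g(t)\bigr)=K\,g(GK)
\]
is a well-defined linear surjection. It satisfies $\pi(ff')=\pi(f)G\pi(f')$ and $G\pi(f)=f(GK)$.

For a square matrix $Y$ and a polynomial $g$ over a commutative ring, $\det g(Y)$ depends only on $g$ and the characteristic polynomial of $Y$, since it is their resultant. Both $t\in B$ and $\diag(GK,0)$ have characteristic polynomial $p$. For $f\in B_0$ it follows that
\begin{equation}\label{eq:det}
\det(1-sf)=\det\bigl(I-sG\pi(f)\bigr).
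\end{equation}
Apply $\pi$ to the coefficients of $f\adj(1-sf)=\det(1-sf)\sum_{j\ge1}s^{j-1}f^j$ and compare with~\eqref{eq:series}. Setting $s=1$ in the resulting polynomial identity gives
\begin{equation}\label{eq:intertwine}
\pi(\alpha(f))=a(\pi(f)).
\end{equation}

The following lemma will handle the ideals $\pp$ at which thinness matters.

\begin{lem}\label{lem:nil}
Let $\F=R/\pp$, and suppose $\bar G\bar K$ is nilpotent. For some $\ell$ with $0\le\ell\le m$, there is a multiplicative $R$-linear surjection $\theta:A_K\to t\F[t]/(t^{\ell+1})$ with kernel $\pp A_K$ and $\theta(K)=t$. It satisfies
\[
\theta(a(L))=\theta(L)+\theta(L)^2+\dots+\theta(L)^m\qquad(L\in A_K).
\]
Moreover, $\ell\le2$ if and only if $K^{[3]}\in R_\pp K+R_\pp K^{[2]}$ in $R_\pp^{n\times m}$.
\end{lem}

\begin{proof}
We have $\bar p=t^{m+1}$, and $\ker\pi$ is an ideal of $B$. So $A_K/\pp A_K$ is the quotient of $t\F[t]/(t^{m+1})$ by an ideal, which must be generated by a power of $t$. This gives $\theta$. For $L\in A_K$ the matrix $\bar G\bar L$ is nilpotent, so $\det(I-sGL)\equiv1\pmod\pp$, and the formula follows from~\eqref{eq:finite}. Finally, repeated multiplication by $GK$ shows that $K^{[3]}\in R_\pp K+R_\pp K^{[2]}$ if and only if $K$ and $K^{[2]}$ generate $(A_K)_\pp$. By Nakayama's lemma this is equivalent to $\ell\le2$.
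\end{proof}

\subsection{Sufficiency}

By~\eqref{eq:series} and the identity $\det(I-sGK)=\det(I-sKG)$, all our conditions are preserved when $G$ and $S$ are transposed. We may therefore assume $m=d$. Fix $K\in S$ and put
\[
T=\pi^{-1}(S),\qquad W=A_K/(A_K\cap S)\cong B_0/T .
\]
To prove (C), it suffices to show that $W_\pp=0$ for every $\pp$. Fix $\pp$, and abbreviate $\F=R/\pp$, $q=q_\pp$ and $\rho=\rho_\pp$. Let $\bar T$ be the image of $T$ in $\bar B=\F[t]/(\bar p)$. It is a subspace of $\bar B_0=B_0/\pp B_0$ that contains $t$. Since $W$ is finitely generated,
\begin{equation}\label{eq:nak}
W_\pp=0\iff W=\pp W\iff\bar T=\bar B_0 .
\end{equation}
In $\bar B$ we have $\nu(t)\le\rank(\bar G\bar K)\le\rho$.

\begin{proof}[Proof of sufficiency in Theorem~\ref{thm:plant}]
For the first part, assume (Q). If $G$ is thin at $\pp$, then $K$ and $K^{[2]}$ generate $(A_K)_\pp$, so $W_\pp=0$. Otherwise $2\notin\pp$. Polarization, as in~\cite[Lemma 11]{ll}, gives $2xGy\in S$ for $x,y\in S\cap A_K$. Hence $2^{j-1}K^{[j]}\in S$ for all $j$, and again $W_\pp=0$. So (C) holds, and (A) follows from Proposition~\ref{prop:powers}.

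For the second part, assume (A) and~\eqref{eq:criterion}. At least one of the following three cases applies.

\emph{Case 1: $q\ge4$, or $q=3$ and $\rho\le2$.} By~\eqref{eq:intertwine}, $T$ is closed under $\alpha$. So is $\bar T$, because adjugates commute with reduction. Lemma~\ref{lem:core}(ii) gives $\bar T=\bar B_0$.

\emph{Case 2: $d\le q$.} Since $L_1=K\in S$, equation~\eqref{eq:finite} gives $\sum_{j=2}^mr^jL_j\in S$ for all $r\in R$. Choose $m-1\le q-1$ values of $r$ with distinct nonzero residues. The coefficient matrix of the resulting system is a Vandermonde matrix with rescaled rows, and it is invertible over $R_\pp$. So all the $L_j$ vanish in $W_\pp$. They generate $A_K$, and therefore $W_\pp=0$.

\emph{Case 3: $q=2$, $d\ge3$, and $G$ is thin at $\pp$.} Suppose $\rho\ge1$. By Proposition~\ref{prop:thin}, the $2\times2$ minors of $G$ vanish in $R_\pp$. Over $R_\pp$ we then have $c_i=0$ for $i\ge2$, and $L_j=0$ for $j\ge3$ by~\eqref{eq:rankone}. Thus $a(K)=(1+c_1)K+K^{[2]}$. So $K^{[2]}$, which generates $W_\pp$, vanishes there. If instead $\rho=0$, Lemma~\ref{lem:nil} applies with $\ell\le2$. The elements $K$ and $a(K)$ of $S$ map to $t$ and $t+t^2$, which span $A_K/\pp A_K$. Hence $W=\pp W$.

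By~\eqref{eq:nak}, $W_\pp=0$ in every case. So (A) implies (C), and in particular (Q). That (C) implies (A) is part of Proposition~\ref{prop:powers}.
\end{proof}

\begin{proof}[Proof of sufficiency in Theorem~\ref{thm:semilocal}]
The first part follows from what we have just proved, since (A) implies (H). For the second part, assume (H). By the Chinese remainder theorem there is an $r\in R$ with
\begin{equation}\label{eq:crt}
r\equiv1\pmod\pp,\qquad r\in\pp'\ \text{ for every maximal ideal }\pp'\ne\pp .
\end{equation}
Suppose $q\ge3$, and let $f\in T$ be such that $1-\bar f$ is invertible. Then $\det(1-rf)$ lies in no maximal ideal, so $\pi(rf)\in S\cap M$ by~\eqref{eq:det}. Equations~\eqref{eq:H} and~\eqref{eq:intertwine} give $\alpha(rf)\in T$, and hence $\alpha(\bar f)\in\bar T$. Since $\nu(t)\le\rho\le q-2$, Lemma~\ref{lem:core}(i) gives $\bar T=\bar B_0$.

If $q=2$, then $\rho=0$ and $G$ is thin at $\pp$. Now $rK\in S\cap M$, so $a(rK)\in S$. Lemma~\ref{lem:nil} applies with $\ell\le2$, and $K$ and $a(rK)$ map to $t$ and $t+t^2$. Hence $W=\pp W$. Thus (H) implies (C), and Proposition~\ref{prop:powers} gives the reverse implication.
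\end{proof}

\subsection{Necessity}

We keep the abbreviations $\F,q,\rho$ for a fixed maximal ideal $\pp$. The first lemma transfers small examples over $\F$ to the given plant.

\begin{lem}\label{lem:transfer}
Let $k\le d$, let $G_0\in\F^{k\times k}$ have rank $\min(k,\rho)$, and let $S_0\subseteq\F^{k\times k}$ be a subspace. There is a linear injection $\iota:\F^{k\times k}\to\F^{n\times m}$ that carries the powers and the map $a$ for $G_0$ to those for $\bar G$, and satisfies $\det(I-\bar G\iota(K_0))=\det(I-G_0K_0)$. The module
\[
S=\{K\in R^{n\times m}:\bar K\in\iota(S_0)\}
\]
satisfies \textup{(Q)} for $G$ if and only if $S_0$ does for $G_0$, and likewise for \textup{(A)}. If $S_0$ satisfies \textup{(H)}, so does $S$.
\end{lem}

\begin{proof}
The leading $k\times k$ block of the rank normal form of $\bar G$ has the same rank as $G_0$. So $G_0=P\bar GQ$ for some $P\in\F^{k\times m}$ and $Q\in\F^{n\times k}$ of rank $k$. Put $\iota(K_0)=QK_0P$. This map is injective, and
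\[
\iota(K_0)\bar G\iota(K_0')=\iota(K_0G_0K_0'),\qquad\det(I-s\bar G\iota(K_0))=\det(I-sG_0K_0).
\]
By~\eqref{eq:series}, it respects $a$. Reduction maps $S$ onto $\iota(S_0)$, respects powers and $a$, and preserves invertibility of $I-GK$. The claims follow, using~\eqref{eq:H} for the last one.
\end{proof}

\begin{lem}\label{lem:two}
Suppose $2\in\pp$ and $G$ is not thin at $\pp$.
\begin{enumerate}[(i)]
\item There are a module $S$ satisfying \textup{(Q)} and a $K\in S$ such that $\det(I-GK)\notin\pp$ and $a(rK)\notin S$ for all $r\equiv1\pmod\pp$.
\item If $q=2$, there is a module that satisfies \textup{(A)} but not \textup{(Q)}.
\end{enumerate}
\end{lem}

\begin{proof}
First suppose $\rho\ge3$. We use Lemma~\ref{lem:transfer} with $G_0=I_3$. For (i), let $S_0$ consist of the matrices of trace zero. It satisfies (Q), since $\tr(K_0^2)=(\tr K_0)^2$ in characteristic two. The companion matrix $K_0$ of $t^3+t+1$ lies in $S_0$ and has $\det(I-K_0)=1$. But $a(K_0)=K_0^2+K_0+I$ has trace $1$. Take for $K$ any lift of $\iota(K_0)$. For (ii), let $S_0=\{0,K_0\}$ with $K_0=I+E_{12}$, where $E_{12}$ is a matrix unit. Then $I-K_0$ has rank one, so $a(K_0)=0$, while $K_0^2=I\notin S_0$.

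Now suppose $\rho\le2$. We claim that some $K$ has $\bar G\bar K$ nilpotent and $K^{[3]}\notin R_\pp K+R_\pp K^{[2]}$. If $\rho=0$, any $K$ that violates thinness will do. If $\rho$ is $1$ or $2$, then $d\ge3$ and some $2\times2$ minor of $G$ is nonzero in $R_\pp$, so we may take $K=QP$ as in~\eqref{eq:X}. The starred entries of $X$ lie in $\pp$ because $\rho\le2$. Hence $\bar X^3=0$, and $(GK)^4=GQX^3P$ vanishes modulo $\pp$. In either case, after multiplying by a unit of $R_\pp$, we may take $K\in R^{n\times m}$.

Lemma~\ref{lem:nil} applies to this $K$ with $\ell\ge3$. Let $\theta'$ be $\theta$ followed by the quotient map onto $t\F[t]/(t^4)$. For (i), let $S\subseteq A_K$ be the preimage under $\theta'$ of the span of $t$ and $t^2$. This is an abstract version of the integer example in~\cite{ll}. It satisfies (Q), because $(bt+ct^2)^2=b^2t^2$. On the other hand $\det(I-GK)\equiv1\pmod\pp$, and $\theta'(a(rK))=t+t^2+t^3$ whenever $r\equiv1\pmod\pp$.

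For (ii), let $S$ be the preimage of the subspace $\{0,\ t,\ t^2+t^3,\ t+t^2+t^3\}$. The map $f\mapsto f+f^2+f^3$ exchanges $t$ and $t+t^2+t^3$ and fixes the other two elements. So (A) holds. The subspace does not contain $t^2$, so (Q) fails.
\end{proof}

\begin{proof}[Proof of necessity in Theorem~\ref{thm:plant}]
The first part follows from Lemma~\ref{lem:two}(i) with $r=1$. For the second, suppose that~\eqref{eq:criterion} fails at $\pp$. If $q=2$, use Lemma~\ref{lem:two}(ii). If $q\ge3$ and $\rho\ge2q-2$, apply Lemma~\ref{lem:transfer} to the example $G_0=I$, $S_0=\F D_2$ of Section~\ref{sec:matrix}.

The only case left is $q=3$, $\rho=3$, $d\ge4$. Let $N=E_{12}\in\F^{3\times3}$, and consider the $4\times4$ example
\[
G_0=\diag(I_3+N,\,0),\qquad S_0=\{\diag(bI_3+cN,\ b+c):b,c\in\F\}.
\]
The matrix $G_0$ has rank $3$. Since $I_4\in S_0$ and $G_0\notin S_0$, condition (Q) fails. Let $K_0\in S_0$ have parameters $b,c$, and put $u=1-b$ and $v=b+c$. Then $I-G_0K_0=\diag(uI_3-vN,\,1)$, with adjugate $\diag(u^2I_3+uvN,\,u^3)$. Therefore
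\[
a(K_0)=\diag\bigl(bu^2I_3+(buv+cu^2)N,\ vu^3\bigr).
\]
This lies in $S_0$, because $bu^2+buv+cu^2=uv(u+b)=uv$ and $u^3=u$ in $\F$. So (A) holds, and Lemma~\ref{lem:transfer} completes the proof.
\end{proof}

\begin{proof}[Proof of necessity in Theorem~\ref{thm:semilocal}]
For the first part, take $S$ and $K$ from Lemma~\ref{lem:two}(i) and $r$ from~\eqref{eq:crt}. Then $rK\in S\cap M$ and $a(rK)\notin S$, so (H) fails.

For the second part we need a module that satisfies (H) but not (Q). If $q=2$ and $G$ is not thin at $\pp$, Lemma~\ref{lem:two}(ii) provides one. If $q\ge3$ and $\rho\ge q-1$, apply Lemma~\ref{lem:transfer} to the example $G_0=I$, $S_0=\F D_1$ of Section~\ref{sec:matrix}. Finally suppose $q=2$ and $\rho\ge1$. Take $S_0=\{0,I_2\}$, with $G_0=\diag(1,0)$ if $\rho=1$ and $G_0=I_2+E_{12}$ if $\rho\ge2$. Then $I-G_0$ is singular, so (H) holds, and $G_0\notin S_0$, so (Q) fails. Lemma~\ref{lem:transfer} applies because $d\ge2$.
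\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rings}]
If $d\le2$, then every plant is thin at every $\pp$ and has $\rho_\pp\le2$, so both criteria of Theorem~\ref{thm:plant} hold. Let $d\ge3$. If $2$ is a unit, the first criterion is vacuous. If $q_\pp\ge(d+3)/2$, then either $q_\pp=d=3$, or $q_\pp\ge4$ and $\rho_\pp\le d\le2q_\pp-3$. So~\eqref{eq:criterion} holds.

Conversely, let $G$ have $I_d$ as its leading block and zeros elsewhere. Then $\rho_\pp=d$ for every $\pp$, and $G$ is nowhere thin by Proposition~\ref{prop:thin}. If $2$ is not a unit, the first criterion fails. If some $q_\pp<(d+3)/2$, then $\rho_\pp=d\ge2q_\pp-2$, and~\eqref{eq:criterion} fails at $\pp$.
\end{proof}

\section{Summary}\label{sec:summary}

We have determined the plants for which quadratic invariance implies, or is implied by, feedback invariance for all modules of controllers. The answer covers every commutative ring for the division-free map $K\adj(I-GK)$, and every semilocal ring for the map $h$. For invariance to imply QI for all plants of a given size, the residue fields need at least $(d+3)/2$ elements in the first case ($d\ge3$) and at least $d+2$ in the second ($d\ge2$), and these numbers suffice. Under the same bounds, invariance is equivalent to closure under $KGK$ and $KGKGK$, whether or not $2$ is a unit.

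\end{document}
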